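# Exact Throughput Ratios and Linear Memory in Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study end-to-end routing in the model of Bunn and Ostrovsky, where an adversary schedules the edges of an $n$-node network and each internal node holds at most $C$ packets. Their bounds place the best deterministic competitive factor between $(n-2)/7$ and $4n$ in the semi-asynchronous model (for $C\ge 2n$), and between $(n-2)/7$ and $8n$ in the fully asynchronous model (for $C\ge 8n^2$). For protocols that neither duplicate nor combine packets, and in the worst case over networks, we prove the following.

- In the semi-asynchronous model, the optimal deterministic factor is exactly $C/\lfloor C/(n-2)\rfloor$ for every $n\ge3$ and $C\ge1$. It is infinite when $C<n-2$.
- In the same model, the optimal randomized factor against an oblivious adversary is exactly $n-2$ for every $C\ge 1$.
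- Both lower bounds also hold in the fully asynchronous model. There we give a deterministic protocol with factor below $n-2+3n^2/(C-n+2)$ for every $C\ge n-1$.

Linear memory therefore suffices for a linear factor under full asynchrony, where the earlier protocols used quadratic memory. No deterministic protocol in this class is competitive with sublinear memory. For $C\ge 8n^2$, our fully asynchronous upper and lower bounds differ by less than an additive $3/8$.

# 1 Introduction

A routing protocol for an unreliable network must place packets without knowing which links will be available next. With small buffers this is costly, because a packet sent the wrong way occupies space that a later packet needs. Bunn and Ostrovsky [7] measured this cost in a model with local control, asynchronous links, bounded memory and no promise of connectivity. Their main result is that an off-line protocol can deliver $\Theta(n)$ times as many packets as the best deterministic on-line protocol.

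We determine how this factor depends on the number of nodes $n$, the memory $C$, and the availability of randomness. The table compares the results. Smaller factors are better, and all protocols are *store-and-forward*: they do not duplicate or combine packets.

| | Stated in [7] | This paper |
|---|---|---|
| Lower bound, deterministic | $(n-2)/7$ | $C/\lfloor C/(n-2)\rfloor$ |
| Lower bound, randomized | none | $n-2$ |
| Semi-asynchronous protocol, deterministic | $4n$, for $C\ge2n$ | $C/\lfloor C/(n-2)\rfloor$, for $C\ge n-2$ |
| Semi-asynchronous protocol, randomized (oblivious adversary) | none | $n-2$, for $C\ge1$ |
| Fully asynchronous protocol, deterministic | $8n$, for $C\ge8n^2$ | below $n-2+\frac{3n^2}{C-n+2}$, for $C\ge n-1$ |

The headline theorems of [7] suppress constant factors. The constants above come from its Theorem 3.2, Section 4.2 and Theorem C.1.

## 1.1 Previous Work

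**End-to-End Communication.** The Slide protocol [1] moves packets from fuller buffers to emptier ones. Its competitive analysis in the present model began with [7], which is the work closest to ours. Bunn and Ostrovsky later extended the $O(n)$ guarantee to networks with corrupt nodes [8, 9], bringing the memory needed in that setting down to $\Theta(n^2)$. We do not consider corruption. Our lower bound uses essentially the adversary of [7, Appendix A], with a different analysis. We rely on no theorem of [7]; Appendix C notes a problem with the transfer threshold chosen there.

**Balancing in Adversarial Networks.** Awerbuch, Berenbrink, Brinkmann and Scheideler [4], and Anshelevich, Kempe and Kleinberg [3], showed that local balancing keeps queues bounded for a single destination in a changing network. The proof in [3] maintains one inequality for every set of nodes, with a constant depending on the size of the set. Our main invariant has this form. Awerbuch, Brinkmann and Scheideler [5] obtained near-optimal throughput when the on-line buffers are sufficiently larger than the off-line ones. For deterministic protocols in the semi-asynchronous model, we find the exact trade-off between the two buffer sizes.

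**Rounding of Fractional Flows.** Rounding the cumulative flow on each edge is a technique from discrete load balancing [10, 2], and [2] also uses dummy tokens. Azar and Litichevskey [6] emulate fractional algorithms in bounded switch buffers. Our fully asynchronous protocol draws on these ideas. The random swaps in our randomized protocol are modeled on the stirring construction of the symmetric exclusion process [12].

**Network Coding.** Against a non-adaptive schedule, random linear coding disseminates a batch in optimal time even with finite buffers [11]. Coding lies outside our model. Our lower bounds, like the proof in [7], use conservation of packets.

## 1.2 Motivation

The bounds of [7] leave three questions open. First, the upper and lower bounds differ by a factor of about $28$ in one model and $56$ in the other, so they do not identify an optimal protocol. Second, they concern only deterministic protocols, and randomization often improves on-line algorithms by more than a constant.

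The third question is how much memory asynchrony requires. A node can have about $n$ transfers outstanding, so its reported height is uncertain by about $n$. If each of $n$ height levels must absorb this uncertainty, the buffers have size $n^2$. We show that the uncertainty need only be paid for once.

## 1.3 Our Results

The following statements concern store-and-forward protocols, in the worst case over $n$-node networks.

**Theorem 1 (Informal).** *In either model, every deterministic protocol loses a factor of at least $C/\lfloor C/(n-2)\rfloor$, and every randomized protocol loses a factor of at least $n-2$.*

**Theorem 2 (Informal).** *In the semi-asynchronous model both bounds are attained exactly, the second against an oblivious adversary.*

**Theorem 3 (Informal).** *In the fully asynchronous model, a deterministic protocol has a finite factor once $C\ge n-1$, a factor below $4n$ once $C\ge 2n$, and a factor $(1+o(1))(n-2)$ as $C/n\to\infty$.*

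All three upper bounds follow from one lemma, which compares an off-line protocol with a fluid process on every cut at once. For the randomized and the fully asynchronous protocols, the fluid consists of counters, each unit of which stands for a fraction of a packet. Outdated information then causes an error of $O(n)$ counter units per level. When $C\ge 2n$, this is only $O(1)$ packets per level.

# 2 The Model

The network is a simple graph on $n\ge3$ nodes. It has a Sender $S$ with an unlimited stream of packets, a Receiver $R$ that keeps what it receives, and a set $I$ of
$$m=n-2$$
internal nodes, which initially hold no packets. In each *round* an adversary *honors* one edge $E(u,v)$. The sequence of honored edges, called the *schedule*, is arbitrary. A message consists of control information and at most one packet. Following [7], we consider two models.

- **Fully asynchronous.** The adversary stores the messages that nodes submit. When it honors $E(u,v)$, it delivers one stored message of its choice in each direction in which it has one. Then $u$ and $v$, which know that this edge was honored, may submit new messages.
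- **Semi-asynchronous.** When $E(u,v)$ is honored, each endpoint composes one message and the two messages are exchanged at once. The endpoints then determine from the messages whether an attached packet is transferred or stays with its sender.

A protocol is *store-and-forward* if each packet has a single holder, which changes only when the packet crosses the honored edge. Packets may be discarded, although our protocols never discard them. As in the protocols of [7, 9], a packet in an undelivered message is still held by its sender.

The *height* $h_v$ of an internal node is the number of packets it holds. A protocol has *memory* $C$ if all heights are always at most $C$. Control information is accounted for separately; all our protocols use $O(\log(nC))$ control bits per message.

Let $f_{\mathcal P}(t)$ be the number of packets that protocol $\mathcal P$ has delivered to $R$ after $t$ rounds of a given adversary. We use competitive analysis [13], comparing an on-line protocol of memory $C\ge1$ with off-line store-and-forward protocols of memory $B\ge1$, which know the adversary's choices in advance. **Unless stated otherwise, $B=C$**, as in [7].

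**Definition 2.1.** An on-line protocol $\mathcal P$ is *$\lambda$-competitive*, or *has factor $\lambda$*, if there is a constant $g$ such that
$$f_{\mathcal P'}(t)\le\lambda\, f_{\mathcal P}(t)+g$$
for every adversary, every $t$ and every off-line protocol $\mathcal P'$. The constant $g$ may depend on $n$, $B$ and $C$. For randomized $\mathcal P$, we replace $f_{\mathcal P}(t)$ by its expectation and require the adversary to be *oblivious*: its schedule is fixed independently of the protocol's coins.

Unlike the definition in [7], this one hides no multiplicative constant in $\lambda$. We can now state the results formally.

**Theorem 2.2.** *On the complete graph, in either model, let $\mathcal P$ be a $\lambda$-competitive store-and-forward protocol of memory $C$, compared with off-line memory $B$. Then $\lambda\ge mB/C$, even if $\mathcal P$ is randomized. If $\mathcal P$ is deterministic, then $C\ge m$ and*
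$$\lambda\ge \frac{B}{\lfloor C/m\rfloor}.$$
*These bounds hold even for protocols with global control.*

**Theorem 2.3.** *On any graph, in the semi-asynchronous model, the following local-control store-and-forward protocols of memory $C$ exist.*

*(a) For $C\ge m$, a deterministic protocol $\mathcal P$ such that, against any off-line memory $B$,*
$$f_{\mathcal P'}(t)\le\max\Big\{1,\frac{B}{\lfloor C/m\rfloor}\Big\}\,f_{\mathcal P}(t)+B\binom m2 .$$

*(b) For $B=C\ge1$, a randomized protocol $\mathcal P$ such that, against any oblivious adversary,*
$$f_{\mathcal P'}(t)\le m\,\mathbb E[f_{\mathcal P}(t)]+C\binom m2 .$$

**Theorem 2.4.** *Let $1\le\Delta\le n-1$ be a known upper bound on the degrees of the graph, and let $B=C\ge\Delta$. In the fully asynchronous model there is a deterministic local-control store-and-forward protocol of memory $C$ with factor*
$$q=\frac{mC+2n\Delta}{C-\Delta+1}\;<\;n-2+\frac{3n\Delta}{C-\Delta+1}$$
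*and additive term $O(n^2(C+q))$.*

Theorems 2.2 and 2.3 give the two exact values in the abstract. They also show that a deterministic semi-asynchronous protocol on the complete graph can be $1$-competitive if and only if $C\ge(n-2)B$. For the fully asynchronous model we obtain the following.

**Corollary 2.5.** *Let $\lambda^*$ be the optimal factor of deterministic store-and-forward protocols on the complete graph in the fully asynchronous model, with $B=C$.*

1. *$\lambda^*=\infty$ if $C\le n-3$, and $\lambda^*<\infty$ if $C\ge n-1$.*
2. *If $C\ge2n$, then $n-2\le\lambda^*<n-2+6n^2/C<4n$.*
3. *If $C\ge8n^2$, then $n-2\le\lambda^*<n-2+3/8$.*

*Proof.* Apply Theorem 2.2, and Theorem 2.4 with $\Delta=n-1$. The excess $3n(n-1)/(C-n+2)$ is below $6n^2/C$ for $C\ge 2n$, and below $3/8$ for $C\ge8n^2$. ∎

The order of the term $n^2/C$ cannot be improved in general. Whenever $(C\bmod m)\ge m/2$, Theorem 2.2 gives $\lambda^*\ge m+m^2/(2C)$.

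# 3 Lower Bounds on the Competitive Factor

We prove Theorem 2.2, treating deterministic and randomized protocols together. For a randomized protocol, heights and delivery counts in this section mean their *expectations* under the schedule constructed so far. These expectations do not depend on the outcomes of the coins, so the schedule is oblivious.

A *block* consists of $B+1$ consecutive rounds on one edge. In the fully asynchronous model, stored messages are delivered oldest first. The adversary names the internal nodes $v_1,\dots,v_m$ and repeats the following *cycle*.

1. Run a block on $E(S,v_m)$.
2. For $j=m-1,\dots,1$, run a block on $E(v_{j+1},v_j)$. After each such block, exchange the names of its two nodes if necessary, so that $h_{v_j}\le h_{v_{j+1}}$.
3. Run a block on $E(v_1,R)$.

An off-line protocol can deliver $B$ packets in every cycle. It loads $B$ packets in Step 1. In each block of Step 2, it moves them to the node that will be named $v_j$, unless they are there already. It delivers them in Step 3. A block is long enough in both models, since a packet submitted in one of its first $B$ rounds arrives by the next round.

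For the on-line protocol, define
$$P_j=(\text{number of packets delivered})+\sum_{i=1}^{j}h_{v_i}\qquad(0\le j\le m).$$
Packets are not duplicated, so the steps affect these sums as follows.

- In Step 1 only $P_m$ can increase, and afterwards $P_m\le P_{m-1}+C$.
- In block $j$ of Step 2, including the renaming, only $P_j$ can increase. Afterwards $P_j\le(P_{j-1}+P_{j+1})/2$.
- In Step 3 only $P_0$ can increase, and afterwards $P_0\le P_1$.

For a deterministic protocol, put $k=\lfloor C/m\rfloor$ and $d=k+1$. For a randomized protocol, put $k=d=C/m$. In both cases
$$C\le k+(m-1)d. \tag{1}$$

**Lemma 3.1.** *After $\alpha$ cycles, $P_j\le\alpha k+d\binom j2$ for all $0\le j\le m$.*

*Proof.* The claim holds for $\alpha=0$. Suppose it holds for $\alpha$, and write $b_j=\alpha k+d\binom j2$. During the next cycle, each $P_j$ can increase in only one block, and these blocks occur in the order $j=m,m-1,\dots,0$. We show, in this order, that $P_j\le b_j+k$ at the end of its block.

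For $j=m$, inequality (1) gives $P_m\le b_{m-1}+C\le b_m+k$.

For $0<j<m$, we still have $P_{j-1}\le b_{j-1}$, and we have shown $P_{j+1}\le b_{j+1}+k$. Since $b_{j-1}+b_{j+1}=2b_j+d$,
$$P_j\le \frac{b_{j-1}+b_{j+1}+k}{2}=b_j+k+\frac{d-k}{2}. \tag{2}$$
In the randomized case the last term is zero. In the deterministic case it is $1/2$, and it can be dropped because $P_j$ and $b_j+k$ are integers.

Finally, $P_0\le P_1\le b_1+k=b_0+k$. ∎

*Proof of Theorem 2.2.* After $\alpha$ cycles the off-line protocol has delivered $\alpha B$ packets, and the on-line protocol has delivered $P_0\le\alpha k$. Letting $\alpha\to\infty$ gives $\lambda k\ge B$. In particular, $k>0$. ∎

# 4 Optimal Protocols with Local Control

This section proves Theorem 2.3(a), together with the comparison lemma on which all our upper bounds rest. Appendix A derives Theorem 2.3(b) by running the same protocol on counters and following it with random swaps. Appendix B proves Theorem 2.4 by balancing counters with outdated information and sending one packet for every $q$ units of net counter flow on an edge.

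## 4.1 Description of the Protocol

The protocol is Slide with the transfer threshold set to two, and we call it *Slide-2*. Each endpoint of the honored edge sends its height (or its identity as $S$ or $R$), together with a packet if it has one to offer. One packet is transferred in each of the following cases, and none otherwise:

1. from $S$ to $R$, or from $S$ to an internal node of height less than $C$;
2. from an internal node of positive height to $R$;
3. from an internal node $v$ to an internal node $u$, if $h_v\ge h_u+2$.

All heights remain in $\{0,\dots,C\}$.

## 4.2 A Comparison Lemma

A *fluid process* for a schedule assigns a real amount $x_v$, initially zero, to each node $v\ne S$. In each round it moves some amount, possibly zero, from one endpoint of the honored edge to the other. The Sender has an unlimited supply, and the amounts $x_v$ may be negative.

**Definition 4.1.** Fix $B\ge1$ and a tolerance $\sigma\ge0$, and put $W=B+2\sigma$. For $j\in\{0,\dots,m\}$:

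- $v$ is *above level $j$* if $v=S$, or if $v\in I$, $j<m$ and $x_v>jW+\sigma$;
- $u$ is *below level $j$* if $u=R$, or if $u\in I$, $j>0$ and $x_u<jW-\sigma$.

The process is *$(B,\sigma)$-responsive* if the following holds. Whenever a round on $E(u,v)$ *ends* with $v$ above and $u$ below the same level, at least one unit of fluid moved from $v$ to $u$ during that round.

**Lemma 4.2.** *For a $(B,\sigma)$-responsive process, and any off-line protocol $\mathcal P'$ of memory $B$ on the same schedule, in either model,*
$$f_{\mathcal P'}(t)\le x_R(t)+W\binom m2+\sigma m .$$

*Proof.* Let $y_v\in[0,B]$ be the height of $v$ under $\mathcal P'$. For $A\subseteq I$, define
$$G(A)=f_{\mathcal P'}+\sum_{v\in A}y_v,\qquad F(A)=x_R+\sum_{v\in A}x_v .$$
Put $c_j=W\binom j2+\sigma j$. This sequence is nondecreasing and satisfies
$$c_{j+1}-c_j=jW+\sigma,\qquad c_j-c_{j-1}+B=jW-\sigma. \tag{3}$$
We prove by induction on rounds that
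$$G(A)\le F(A)+c_m-c_{|A|}\qquad\text{for every }A\subseteq I. \tag{4}$$
The case $A=\emptyset$ is the lemma. Initially $F(A)=G(A)=0$, so (4) holds.

Consider a round. Call $A$ *cut* if exactly one endpoint of the honored edge lies in $A\cup\{R\}$. If $A$ is not cut, then $F(A)$ is unchanged and $G(A)$ does not increase. Thus (4) holds at the end of the round for every set that is not cut.

Now let $A$ be cut, and put $j=|A|$. Let $u$ be the endpoint in $A\cup\{R\}$, and let $v$ be the other endpoint. All values below are taken at the end of the round.

*Case 1: $v$ is not above level $j$.* Then $v\in I\setminus A$, so $j<m$ and $x_v\le jW+\sigma$. The set $A\cup\{v\}$ is not cut. Applying (4) to it, and then (3),
$$G(A)\le G(A\cup\{v\})\le F(A)+x_v+c_m-c_{j+1}\le F(A)+c_m-c_j .$$

*Case 2: $u$ is not below level $j$.* Then $u\in A$, so $j>0$ and $x_u\ge jW-\sigma$. The set $A\setminus\{u\}$ is not cut. Applying (4) to it, and then (3),
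$$G(A)\le G(A\setminus\{u\})+B\le F(A)-x_u+c_m-c_{j-1}+B\le F(A)+c_m-c_j .$$

*Case 3: $v$ is above and $u$ is below level $j$.* By responsiveness, $F(A)$ increased by at least one during the round. At most one packet of $\mathcal P'$ crossed from $v$ to $u$, so $G(A)$ increased by at most one. Hence (4) is preserved. ∎

## 4.3 Competitive Analysis of Slide-2

*Proof of Theorem 2.3(a).* Put $k=\min\{B,\lfloor C/m\rfloor\}\ge1$ and $\rho=B/k\ge1$. Regard each packet of Slide-2 as $\rho$ units of fluid, so that $x_v=\rho h_v$ and $x_R=\rho f_{\mathcal P}$. We check that this process is $(B,0)$-responsive.

Suppose a round ends with $v$ above and $u$ below level $j$. Then $h_v>jk$ if $v$ is internal, and $h_u<jk$ if $u$ is internal. Note that $0\le jk\le C$.

- If $v=S$, then $u$ is either $R$ or an internal node that is still not full. Rule 1 transferred a packet.
- If $v$ is internal and $u=R$, then $v$ is still nonempty. Rule 2 transferred a packet.
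- If both nodes are internal, integrality gives $h_v\ge h_u+2$. A round without a transfer ends with $|h_u-h_v|\le1$, and a transfer from $u$ to $v$ ends with $h_u\ge h_v$. So a packet was transferred from $v$ to $u$.

In every case $\rho\ge1$ units moved from $v$ to $u$. Lemma 4.2 gives $f_{\mathcal P'}(t)\le\rho f_{\mathcal P}(t)+B\binom m2$. ∎

# 5 Conclusion

For store-and-forward routing in the semi-asynchronous model, the optimal factor is $C/\lfloor C/(n-2)\rfloor$ for deterministic protocols and $n-2$ for randomized protocols against an oblivious adversary. Randomization thus removes the loss due to the indivisibility of packets and nothing more. For $C\ge2n$, a deterministic protocol comes within a factor $1+O(n/C)$ of $n-2$ even under full asynchrony.

We have not determined the exact fully asynchronous factor for each $C$, or whether the deterministic factor in that model is finite at the single value $C=n-2$. The power of protocols that duplicate packets also remains open.

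# References

[1] Y. Afek, B. Awerbuch, E. Gafni, Y. Mansour, A. Rosén and N. Shavit. Slide: the key to polynomial end-to-end communication. *J. Algorithms* 22 (1997), 158–186.

[2] H. Akbari, P. Berenbrink and T. Sauerwald. A simple approach for adapting continuous load balancing processes to a discrete setting. *PODC* 2012.

[3] E. Anshelevich, D. Kempe and J. Kleinberg. Stability of load balancing algorithms in dynamic adversarial systems. *STOC* 2002.

[4] B. Awerbuch, P. Berenbrink, A. Brinkmann and C. Scheideler. Simple routing strategies for adversarial systems. *FOCS* 2001.

[5] B. Awerbuch, A. Brinkmann and C. Scheideler. Anycasting in adversarial systems: routing and admission control. *ICALP* 2003.

[6] Y. Azar and A. Litichevskey. Maximizing throughput in multi-queue switches. *Algorithmica* 45 (2006).

[7] P. Bunn and R. Ostrovsky. Throughput in asynchronous networks. arXiv:0910.4572, 2009.

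[8] P. Bunn and R. Ostrovsky. Throughput-optimal routing in unreliable networks. IACR ePrint 2010/231. Conference version in *ICALP* 2010, 236–248.

[9] P. Bunn and R. Ostrovsky. Secure end-to-end communication with optimal throughput in unreliable networks. arXiv:1304.2454, 2013.

[10] T. Friedrich, M. Gairing and T. Sauerwald. Quasirandom load balancing. arXiv:1006.3302, 2010.

[11] B. Haeupler, M. Kim and M. Médard. Optimality of network coding in packet networks. arXiv:1102.3569, 2011.

[12] T. M. Liggett. *Interacting Particle Systems.* Springer, 1985.

[13] D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM* 28 (1985), 202–208.

# Appendix

## A The Randomized Protocol

### A.1 Description

The nodes simulate Slide-2 with memory $mC$ on fictitious *tokens*. This requires only a counter $a_v\in\{0,\dots,mC\}$ at each internal node. By convention, $a_S=mC$ and $a_R=0$ at all times. Whenever the simulation moves a token from $v$ to $u$, we have $a_v>a_u$ beforehand.

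Each internal node has $C$ *slots*, indexed by the residues modulo $C$. Its tokens are numbered $1,\dots,a_v$, and token $i$ is assigned to slot $i\bmod C$. Two slots are distinguished:

- the *outgoing slot* $a_v\bmod C$, which has $\lceil a_v/C\rceil$ tokens and loses one if $a_v$ decreases;
- the *incoming slot* $(a_v+1)\bmod C$, which has $\lfloor a_v/C\rfloor$ tokens and gains one if $a_v$ increases.

Each slot also has a bit, initially $0$. The number of packets held by the node always equals the number of its bits that are $1$. Packets are not tied to particular slots. The bits of $S$ are permanently $1$, and those of $R$ are permanently $0$.

If no token moves in a round, no packet moves. If a token moves from $v$ to $u$, compute from the counters before the move
$$d=\lceil a_v/C\rceil-\lfloor a_u/C\rfloor .$$
Since $0\le a_u<a_v\le mC$, we have $1\le d\le m$. With probability $1/d$, using fresh coins, swap the bit of $v$'s outgoing slot with the bit of $u$'s incoming slot. If the swapped bits differ, transfer one packet from the node whose bit was $1$ to the other node. Any changed bit of $S$ or $R$ is then restored.

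One simultaneous exchange implements this rule. Each endpoint sends its counter, the bits of its two distinguished slots, and an arbitrary packet if it has one to offer. It also sends a fresh random integer $Z\in\{1,\dots,m\}$ with $\Pr[Z\ge i]=1/i$. The swap occurs if the integer sent by $v$ is at least $d$. Heights never exceed $C$, the Sender never receives a packet, and the Receiver never gives one up.

### A.2 Analysis

Fix a schedule. The counters, the slots used in each round, and the numbers $d$ are then deterministic.

**Lemma A.1.** *At all times, the bit of an internal slot with $i$ tokens equals $1$ with probability $i/m$. The expected number of packets delivered is $1/m$ times the number of tokens delivered.*

*Proof.* Both statements hold initially. Suppose a token moves from $v$ to $u$, and let $b_v$ and $b_u$ be the two bits involved. By induction, or by the conventions for $S$ and $R$,
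$$\mathbb E[b_v]=\frac{\lceil a_v/C\rceil}{m},\qquad\mathbb E[b_u]=\frac{\lfloor a_u/C\rfloor}{m}.$$
The decision to swap is independent of these bits. The expected net number of packets transferred from $v$ to $u$ is therefore
$$\frac1d\,\mathbb E[b_v-b_u]=\frac1m .$$
If $v$ is internal, its slot loses one token and the expectation of its bit falls by $1/m$. If $u$ is internal, its slot gains one token and the expectation of its bit rises by $1/m$. If $u=R$, the expected number of packets delivered rises by $1/m$. No other slot changes. ∎

*Proof of Theorem 2.3(b).* Apply Theorem 2.3(a) to the token simulation, with on-line memory $mC$ and off-line memory $C$. The factor is $1$, so $f_{\mathcal P'}(t)$ is at most the number of tokens delivered plus $C\binom m2$. By Lemma A.1, the number of tokens delivered is $m\,\mathbb E[f_{\mathcal P}(t)]$. ∎

## B The Fully Asynchronous Protocol

### B.1 Description

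Assume $C\ge\Delta$, and set
$$W=C+2\Delta,\qquad T=mW,\qquad q=\frac{T+4\Delta}{C-\Delta+1},\qquad D=\Big\lfloor\frac{2\Delta-1}{q}+\frac\Delta2\Big\rfloor .$$
Since $T+4\Delta=mC+2n\Delta$, this is the $q$ of Theorem 2.4. We have $q\ge1$ and $0\le D\le3\Delta$.

Each internal node starts with $D$ *blanks*. These are placeholders that occupy memory and travel like packets, but are thrown away by $R$ and do not count as deliveries. An *item* is a packet or a blank. An item is *free* if it is not attached to an undelivered message.

Each internal node $v$ has an integer counter $a_v$, initially $0$, which may become negative. We again call its units tokens. The node's *report* is
$$r_v=\min\{T,\max\{0,a_v\}\}.$$
The Sender always reports $T$, and the Receiver always reports $0$.

For each edge, both endpoints track two integers, initially $0$:

- $N_{uv}=-N_{vu}$, the net number of tokens moved from $u$ to $v$;
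- $M_{uv}=-M_{vu}$, the net number of items submitted by $u$ for $v$.

Thus $a_v=\sum_wN_{wv}$, where $w$ ranges over the neighbors of $v$. When $E(u,v)$ is honored, the endpoints perform the following steps. Steps 1–3 are skipped the first time the edge is honored.

1. **Receive.** Each endpoint receives the message that the other submitted when this edge was last honored. An attached item passes to its recipient and leaves its sender's memory.
2. **Move a token.** Compare the reports in these two messages. If they differ, move one token from the endpoint with the larger report to the other, updating $N_{uv}$ and the counters.
3. **Settle.** If $N_{uv}-qM_{uv}>q/2$, increase $M_{uv}$ by one, and $u$ attaches a free item to its new message. Apply the same rule with $u$ and $v$ exchanged.
4. **Submit.** Each endpoint submits one message to the other, containing its current report and any item attached in Step 3. It remembers this report.

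At most one message is outstanding in each direction, so the adversary has no choice about what to deliver. Both endpoints know the two reports used in Step 2, so they always agree on $N_{uv}$ and $M_{uv}$.

In one round $N_{uv}$ changes by at most $1\le q$. Step 3 therefore attaches at most one item and restores the invariant
$$|N_{uv}-qM_{uv}|\le q/2. \tag{5}$$
The nodes need to store only this bounded difference, not $N_{uv}$ and $M_{uv}$ separately. Tokens never move into $S$ or out of $R$, so neither do items.

### B.2 Analysis

The quantities $a_v$, $N_{uv}$ and $M_{uv}$ depend only on the schedule. We first bound the counters, then show that the prescribed item transfers are feasible, and finally apply Lemma 4.2.

**Lemma B.1.** *At all times, $1-\Delta\le a_v\le T+\Delta-1$ for every internal node $v$.*

*Proof.* Suppose $a_v\ge T$ after round $t$. Let $s<t$ be the last round, possibly $s=0$, after which $a_v\le T-1$. Every report that $v$ submits in rounds $s+1,\dots,t$ equals $T$, and such a report cannot bring it a token. Any token gained in these rounds is thus due to a report that was outstanding after round $s$. There are at most $\Delta$ such reports, and each is used once. Hence $a_v\le T-1+\Delta$.

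Similarly, a report of $0$ cannot cost $v$ a token. So $v$ loses at most $\Delta$ tokens after the last time at which $a_v\ge1$. If there is no such time, it has never lost a token. In both cases $a_v\ge1-\Delta$. ∎

**Lemma B.2.** *An internal node never holds more than $C$ items, and it has a free item whenever Step 3 requires one.*

*Proof.* Let $M^-_{wv}$ be the value of $M_{wv}$ just before the most recent honoring of $E(w,v)$, or $0$ if there was none. By (5), applied before and after that honoring,
$$\Big|M_{wv}-\frac{N_{wv}}q\Big|\le\frac12,\qquad\Big|M^-_{wv}-\frac{N_{wv}}q\Big|\le\frac12+\frac1q. \tag{6}$$

Assume inductively that all earlier rounds could be carried out. An item arrives one honoring after it is submitted. The net number of items that have arrived at $v$ from $w$ is therefore $M^-_{wv}$. Moreover, $v$ has an item attached to its message to $w$ exactly when $M_{wv}=M^-_{wv}-1$. At the end of the current round, the rules thus leave $v$ with
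$$D+\sum_wM^-_{wv}\ \text{ items, of which }\ D+\sum_w\min\{M^-_{wv},M_{wv}\}\ \text{ are free.} \tag{7}$$
It suffices to show that both numbers lie in $[0,C]$.

By (6), each sum in (7) is within $\Delta(1/2+1/q)$ of $a_v/q$. By Lemma B.1, each is therefore an integer in $[L,U]$, where
$$L=\frac{1-2\Delta}{q}-\frac\Delta2,\qquad U=\frac{T+2\Delta-1}{q}+\frac\Delta2 .$$
Since $D=-\lceil L\rceil$, both numbers in (7) are nonnegative. They are also at most
$$U-L=\frac{T+4\Delta-2}{q}+\Delta<(C-\Delta+1)+\Delta=C+1 .$$
Being integers, they are at most $C$. The same calculation, with both sums zero, covers the initial state. ∎

The tokens respond to the reports one honoring late. For the analysis, we define a fluid process without this delay. At the end of each round, it compares the two reports *just submitted* and, if they differ, moves one unit from the endpoint with the larger report to the other. The nodes do not need to know the state of this process.

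Each move of the fluid is repeated by a token at the next honoring of the same edge. On every edge, the net fluid flow therefore differs from the net token flow by at most one. Writing $x_v$ for the amounts of fluid,
$$|x_v-a_v|\le\Delta\quad(v\in I),\qquad x_R\le\sum_w(N_{wR}+1). \tag{8}$$

**Lemma B.3.** *This fluid process is $(C,\Delta)$-responsive.*

*Proof.* The spacing of the levels in Definition 4.1 is $C+2\Delta=W$. Suppose a round on $E(u,v)$ ends with $v$ above and $u$ below level $j$.

If $v$ is internal, then $jW<T$, and $a_v>jW$ by (8). Hence $r_v>jW$. If $v=S$, then $r_v=T\ge jW$.

If $u$ is internal, then $jW>0$, and $a_u<jW$ by (8). Hence $r_u<jW$. If $u=R$, then $r_u=0\le jW$.

Thus $r_v>r_u$ whenever at least one endpoint is internal. In the remaining case, $r_v=T>0=r_u$. These are the reports submitted in the round, so one unit of fluid moved from $v$ to $u$. ∎

*Proof of Theorem 2.4.* By Lemma B.2, the protocol is well defined and has memory $C$. The Receiver has received $\sum_wM^-_{wR}$ items, of which at most $mD$ are blanks. By (8) and (6),
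$$x_R\le\sum_w\Big(qM^-_{wR}+\frac q2+2\Big)\le q\big(f_{\mathcal P}(t)+mD\big)+\Delta\Big(\frac q2+2\Big).$$
Lemmas B.3 and 4.2 now give, for every off-line protocol $\mathcal P'$ of memory $C$,
$$f_{\mathcal P'}(t)\le q\,f_{\mathcal P}(t)+qmD+\Delta\Big(\frac q2+2\Big)+W\binom m2+\Delta m .$$
Since $D\le3\Delta<3n$ and $W\le3C$, the additive term is $O(n^2(C+q))$. Finally,
$$q-m=\frac{2n\Delta+m(\Delta-1)}{C-\Delta+1}<\frac{3n\Delta}{C-\Delta+1}. \qquad ∎$$

## C The Choice of Threshold

The version of Slide in [7, Section 4.1] transfers a packet between internal nodes only when their heights differ by at least $\tau=C/n$, which is assumed to be an integer. For large $n$ and $C$, this threshold is too large to give the factor $4n$ stated there.

**Proposition C.1.** *If $C\ge n^2$ and $n$ divides $C$, then semi-asynchronous Slide with threshold $\tau=C/n$ has factor at least $n(n-2)/5$ on the complete graph.*

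*Proof.* Run the cycles of Section 3 with $B=C$ and without renaming. Since $\tau\ge2$, all transfers within a block go in the same direction. If $P_j$ increases in block $j$ of Step 2, the last transfer leaves $h_{v_{j+1}}-h_{v_j}\ge\tau-2$, and so
$$P_j\le\frac{P_{j-1}+P_{j+1}-(\tau-2)}2 .$$
Put $k=\big(C-(m-1)(\tau-2)\big)/m>0$ and $d=k+\tau-2$. Then (1) holds with equality, and the term $-(\tau-2)/2$ cancels the last term of (2). If $P_j$ does not increase, the bound $P_j\le b_j+k$ is immediate. The proof of Lemma 3.1 therefore applies, and the protocol delivers at most $\alpha k$ packets in $\alpha$ cycles. Since
$$k=\frac{3C/n+2(n-3)}{m}\le\frac{5C}{nm},$$
its factor is at least $C/k\ge nm/5$. ∎

The proposition concerns only this choice of threshold. The existence of $O(n)$-competitive protocols asserted in [7] is correct, and follows from Theorems 2.3 and 2.4.
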